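# `HindsightMoments`: Optimal Histogram Learning and Tolerant Testing under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream consists of documents with $c$ words each, over a vocabulary of size $k$. The word distribution changes arbitrarily between documents. We ask how many words are needed to learn the histogram of the average distribution, that is, its sorted probability vector. For every $c$ and every small $\ell_1$ error $\varepsilon\ge k^{-1+\Omega(1)}$, the answer is
$$\Theta\left(\frac{k}{\varepsilon^2\log k}+\min\left\{\frac{k}{c\,\varepsilon^2},\ \frac{k}{\varepsilon^{1+1/c}}\right\}\right).$$
Our algorithm, `HindsightMoments`, attains this bound. It also gives a tolerant uniformity tester that is optimal over most of the parameter range. For i.i.d. data, this tester closes the logarithmic gap left by Canonne, Jain, Kamath and Li whenever the tolerance is polynomially above the level that comes for free.

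## 1 Introduction

Many questions about a distribution ignore the labels of its elements. Examples are the mass of the most frequent words, the distance to uniformity, and the distance to any label-invariant class. The histogram answers all of them at once. From i.i.d. data, it can be learned with a factor $\log k$ fewer samples than the distribution itself [9, 14]. Real corpora, however, mix documents from different authors and times.

Garg et al. [7] model such data by drawing $c$ samples from each of $T$ unrelated distributions and studying their average. They obtain sublinear identity and closeness testers, and leave the sample complexity of other testing and estimation problems open. The optimal i.i.d. estimators do not carry over. They use moments of order about $\log k$, and moments of order above $c$ have no unbiased estimators in this model.

Our view of the data as a drifting stream of documents follows `SpectralLeader` of Yu et al. [17]. However a stream drifts, each document gives unbiased low-order moments of its own round, and these can be combined into moments of the model in hindsight. Yu et al. add the per-round moments. We multiply them, which yields polynomials of very high total degree even when $c=2$. We then determine how finely such polynomials resolve the average distribution.

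We make three contributions. First, we determine the sample complexity of histogram learning for every $c$. Two words per document already match the i.i.d. rate once $\varepsilon\le\log^{-2}k$, whereas one word never does in our range. Second, we study testing $\varepsilon_1$-closeness against $\varepsilon_2$-farness from uniform. Let $\rho=\varepsilon_1/\varepsilon_2^2$ and $c\ge4$. Under the conditions of Theorems 2 and 3, the sample complexity is
$$\Theta\left(\frac{k(\rho+\rho^2)}{\min\{c,\log k\}}\right)\ \text{ if }\rho\le c,\qquad \Theta\left(\frac{k(\rho+\rho^2)}{\log k}\right)\ \text{ if }\rho\ge\frac{\log^2k}{c}.$$
Third, these cases cover every $\rho$ when $c\ge\log k$. This improves the i.i.d. upper bound of [3] by a factor $\log k$.

## 2 Related Work

Garg et al. [7] show that $O(k/\varepsilon^2)$ samples learn the average distribution, and that sublinear uniformity testing is possible with $c=2$ but not with $c=1$. They note that Poisson batch sizes reduce the model to the i.i.d. one. De Palma et al. [5] use the Efron–Stein inequality to obtain optimal identity testing for $c=2$, with tolerance in $\chi^2$ rather than $\ell_1$. Tian et al. [13] learn a population of coins from $c$ flips each, which is a different target from the average.

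For i.i.d. data, sublinear histogram learning is due to Valiant and Valiant [14]. Han et al. [9] obtain the rate $\sqrt{k/(n\log n)}$, with an additional term of roughly $n^{-1/3}$. Canonne et al. [3] show that tolerant identity testing takes $O(\sqrt k/\varepsilon_2^2+k(\rho+\rho^2))$ and $\Omega(\sqrt k/\varepsilon_2^2+k(\rho+\rho^2)/\log k)$ samples. Like their statistic and that of Chan et al. [4], ours is a weighted sum of squared deviations. The $1/\log k$ terms in our lower bounds are known from these works, and we include a short proof for completeness.

Several of our tools are classical. Polynomial approximation and moment matching follow [2, 11, 15], and the comparison of Poisson mixtures is standard [16]. We also use Hoeffding's decomposition [10], a Jackson-type kernel, and Pólya's representation of entire functions [1]. Our interpolation nodes adapt Špalek's dual polynomial for OR [12]. The main new steps are truncation round by round (Lemmas 2 and 3) and priors that induce exactly the same law on the stream (Lemmas 5 and 6).

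## 3 Moments of a Drifting Stream

Distributions $p_1,\dots,p_T$ on $[k]$ are fixed in advance. In round $t$ we observe $c$ independent draws from $p_t$, for a total of $n=cT$ words. A single topic model with any number of topics has this form once we condition on its sequence of topics.

Let $Y_{ti}$ count word $i$ in round $t$, and let $(a)_j$ be the falling factorial. Then $(Y_{ti})_j/(c)_j$ is unbiased for $p_t(i)^j$ when $j\le c$. It is a diagonal entry of the empirical moment tensor of document $t$.

Call a polynomial $P(y_1,\dots,y_T)$ *admissible* if it has degree at most $c$ in each variable. Define $\widehat P^{(i)}$ by replacing each $y_t^j$ with $(Y_{ti})_j/(c)_j$. The rounds are independent, so
$$\mathbb E\,\widehat P^{(i)}=P(\lambda_i),\qquad \lambda_i=(p_1(i),\dots,p_T(i)).$$

## 4 Learning and Testing in Hindsight

The target is $\bar p=\frac1T\sum_tp_t$. We write $S_i=T\bar p(i)$ and $m=T/k$, so that $\bar p$ is uniform exactly when every $S_i$ equals $m$.

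A *histogram learner* returns $\hat p$ with $d_{\rm sort}(\hat p,\bar p)\le\varepsilon$. Here $p^\downarrow$ denotes $p$ in sorted order and
$$d_{\rm sort}(p,p')=\|p^\downarrow-p'^\downarrow\|_1=\int_0^\infty\big|\#\{i:p(i)>u\}-\#\{i:p'(i)>u\}\big|\,du.\tag{1}$$
Its output estimates all symmetric properties that are $1$-Lipschitz in $\ell_1$, simultaneously, to within $\varepsilon$.

Let $\operatorname{dist}(p)$ be the $\ell_1$ distance from $p$ to the uniform distribution. A *tolerant tester* distinguishes $\operatorname{dist}(\bar p)\le\varepsilon_1$ from $\operatorname{dist}(\bar p)\ge\varepsilon_2$. Other reference distributions reduce to this case up to constants [7, 8]. Both tasks require success probability $2/3$ for every $p_1,\dots,p_T$.

We fix $\eta\in(0,1/2)$, put $\beta=\eta/3$, and assume that $k$ is large enough in terms of $\eta$. The symbols $C$ and $\lesssim$ stand for absolute constants, and $C_\eta$ may depend on $\eta$.

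## 5 Algorithm `HindsightMoments`

We approximate $f(y_1+\dots+y_T)$ by an admissible polynomial in two steps, smoothing and truncation. For an integer $d\in[c/2,c]$, set
$$\gamma=10^{-4}\sqrt\eta,\quad \mu=\max\{1,m\},\quad \sigma^2=\gamma^2\min\big\{c\log k,\ c^2\mu^{\frac{d-1}{d+1}}\big\},\quad N=T\sigma^2.\tag{2}$$
The number $N$ acts as an effective sample size.

Let $K(\zeta)\propto(\sin(\zeta/6)/\zeta)^6$ have integral one over $\mathbb R$. For bounded measurable $f:[-m,\infty)\to\mathbb R$, define
$$h(\zeta)=\int_{\mathbb R}\sigma K(\sigma(\zeta-v))\,f(v^2-m)\,dv,\qquad g(w)=h(\sqrt{w+m}).$$
Since $h$ is even and entire, $g$ is entire. We truncate the Taylor series of $g(\sum_ty_t)$ in each variable separately:
$$P_f(y)=\sum_{\alpha\in\{0,\dots,d\}^T}g^{(|\alpha|)}(0)\,\frac{y^\alpha}{\alpha!}.\tag{3}$$

**Algorithm 1: `HindsightMoments`**

*To learn the histogram:*

1. Set $d=c$ and $f_u(s)=\mathbf 1\{s>u\}$.
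2. For $u\in[0,T]$, let $\widehat H(u)=\sum_i\widehat P_{f_u}^{(i)}$.
3. Return a distribution $\hat p$ that minimizes $\int_0^T|\widehat H(u)-\#\{i:T\hat p(i)>u\}|\,du$.

*To test, when $c\ge4$:*

4. Set $d=c-2$, $r=m/(32\rho)$ and $f(s)=1/(r+|s-m|)$.
5. Let $G(y)=(\sum_ty_t-m)^2P_f(y)$ and $\widehat\Phi=\sum_i\widehat G^{(i)}$.
6. Answer "far" if and only if $\widehat\Phi>4\varepsilon_1T$.

Line 4 reserves two degrees per round for the square in line 5. Thus $G$ is admissible, and a word with $S_i=m$ contributes no bias, however its mass is spread over time.

## 6 Analysis

Sections 6.1 and 6.2 prove the upper bounds, and Section 6.3 proves the lower bounds. The lemmas are collected in Section 6.4. For $\lambda\in[0,1]^T$, $a>0$ and $s,s'\ge-m$, we write
$$\|P\|_{a,\lambda}^2=\sum_\alpha|\partial^\alpha P(\lambda)|^2\frac{(a\lambda/c)^\alpha}{\alpha!},\qquad \delta(s,s')=\sigma\big|\sqrt{s+m}-\sqrt{s'+m}\big|.$$

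### 6.1 Histogram Learning

Let
$$n_{\rm hist}=\frac{k}{\varepsilon^2\log k}+\min\left\{\frac{k}{c\,\varepsilon^2},\ \frac{k}{\varepsilon^{1+1/c}}\right\}.$$

**Theorem 1.** *Let $c\ge1$ and $k^{-1+\eta}\le\varepsilon\le1$. If $n\ge C_\eta n_{\rm hist}$, then $\mathbb E\,d_{\rm sort}(\hat p,\bar p)\le\varepsilon/3$. In particular, the error is at most $\varepsilon$ with probability at least $2/3$.*

*Proof.* By (2),
$$N=\gamma^2\min\big\{n\log k,\ \max\{cn,\ kc^2m^{2c/(c+1)}\}\big\}.$$
If $n\ge Ak/\varepsilon^{1+1/c}$ with $A\ge1$, then $c^2m^{2c/(c+1)}\ge A/\varepsilon^2$. So the hypothesis gives $N\ge\gamma^2C_\eta k/\varepsilon^2\ge k$.

Let $H(u)=\#\{i:S_i>u\}$. By (1) and line 3,
$$d_{\rm sort}(\hat p,\bar p)\le\frac2T\int_0^T|\widehat H-H|\,du.$$
Put $v=\sigma\sqrt{u+m}$ and $v_i=\sigma\sqrt{S_i+m}$. Then $du/T=2v\,dv/N$ and $\sum_iv_i^2=2N$.

If $f_u(s)\ne f_u(S_i)$, then $u$ lies between $s$ and $S_i$, so $\delta(s,S_i)\ge|v-v_i|$. Hence Lemma 3 applies at $\lambda_i$ with $M_i=(1+|v-v_i|)^{-4}$. Together with Lemma 1, it gives
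$$\mathbb E\,d_{\rm sort}(\hat p,\bar p)\lesssim\frac1N\int_0^\infty\Big[\sum_iM_i+k^\beta\Big(\sum_iM_i^2\Big)^{1/2}\Big]v\,dv.$$
Since $\int M_iv\,dv\lesssim1+v_i$, the first sum integrates to $O(k+\sqrt{kN})$.

For the square root, let $J=N^{1/3}$ and split the words into two groups.

- Words with $v_i>J$ contribute $O(\sum_{v_i>J}v_i)=O(N/J)$.
- Words with $v_i\le J$ contribute $O\big((J\sum_i(1+v_i^2))^{1/2}\big)=O(\sqrt{JN})$ on $v\le2J$, by Cauchy–Schwarz. On $v>2J$ they have $M_i\le(v/2)^{-4}$ and contribute $O(\sqrt k)$.

Therefore
$$\mathbb E\,d_{\rm sort}(\hat p,\bar p)\lesssim\sqrt{k/N}+k^\beta N^{-1/3}.$$
The condition on $\varepsilon$ says that $k^\beta(\varepsilon^2/k)^{1/3}\le\varepsilon$. A large enough $C_\eta$ gives the claim. ∎

### 6.2 Tolerant Testing

**Theorem 2.** *Let $c\ge4$, $\varepsilon_2\le1$ and $\tau=\varepsilon_1/\varepsilon_2\le1/32$. Suppose that*
$$\varepsilon_1+\tau^2\ge k^{-1/2+\eta}.\tag{4}$$
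*The tester succeeds if $n\ge C_\eta k(\rho+\rho^2)/\min\{c,\log k\}$. When $\rho\ge(\log^2k)/c$, it succeeds if $n\ge C_\eta k(\rho+\rho^2)/\log k$.*

Condition (4) says that $k(\rho+\rho^2)$ exceeds the non-tolerant cost $\sqrt k/\varepsilon_2^2$ by a factor $k^\eta$.

*Proof.* Since $d\ge2$, we have $N\ge\gamma^2n\min\{\log k,c\mu^{1/3}\}$. In the second case, $m\ge\rho^2/(c\log k)\ge(\log k/c)^3$. So in both cases $N\ge\gamma^2C_\eta k(\rho+\rho^2)$.

*Approximation.* Let $\varrho(s)=\sqrt{s+m}/\sigma+\sigma^{-2}$, and let $b\le1$ be a small absolute constant. We have
$$m/\sigma^2=(32\rho r)^2k/N,\qquad \sigma^{-2}=32\rho rk/N.$$
For large $C_\eta$, it follows that $\sigma^{-2}\le r$ and, for all $s\ge-m$,
$$\varrho(s)^2\le\frac{4m+2|s-m|}{\sigma^2}+\frac2{\sigma^4}\le\frac{b^2r}{f(s)}.\tag{5}$$
As $rf\le1$, this gives $\varrho f\le b$.

Write $\delta=\delta(s,S)$. Factoring a difference of squares shows that $|s-S|\le\min\{\varrho(s),\varrho(S)\}(1+\delta)^2$. Hence
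$$\frac{f(s)}{f(S)}\le1+|s-S|f(s)\le2(1+\delta)^2,$$
$$|f(s)-f(S)|\le|s-S|f(s)f(S)\le2\varrho(S)f(S)^2(1+\delta)^4.$$
So Lemma 3 applies with $M=2b\sqrt r\,f(S)^{3/2}\le2bf(S)$. For small $b$, we get $|P_f(\lambda_i)-f(S_i)|\le f(S_i)/2$.

*Mean.* Let $D_i=S_i-m$ and $\Phi=\sum_iD_i^2f(S_i)$. Then $\mathbb E\widehat\Phi\in[\Phi/2,3\Phi/2]$. In the close case, $\Phi\le\sum_i|D_i|\le\varepsilon_1T$. In the far case, we use that $x^2/(r+x)$ is convex and increasing for $x\ge0$, and that $r\ge\varepsilon_2m$:
$$\Phi\ge\frac{k(\varepsilon_2m)^2}{2r}=16\varepsilon_1T.$$

*Variance.* Fix a word, drop its index, and write $f=f(S)$. Let $Q=(\sum_ty_t-m)^2$ and $V=6S/c$. Then $\|Q-D^2\|_{6,\lambda}^2=4D^2V+2V^2$, and
$$G-D^2f=(Q-D^2)P_f+D^2(P_f-f).$$
By Lemmas 1 and 3,
$$\|G-D^2f\|_{3,\lambda}^2\lesssim k^{2\beta}\big(D^2Vf^2+V^2f^2+D^4M^2\big).$$
We bound the three terms using $1/c\le\sigma^{-2}\log k\le r\log k$.

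- By (5), $Vf\lesssim r\log k$, so $D^2Vf^2\lesssim rD^2f\log k$.
- $V^2f^2\lesssim(m^2+D^2)f^2/c^2\lesssim\rho^2/c^2+rD^2f\log^2k$.
- Since $|D|f\le1$, we have $D^4M^2\lesssim rD^2f$.

Summing over words with Lemma 1,
$$\frac{\operatorname{Var}\widehat\Phi}{\max\{\Phi,\varepsilon_1T\}^2}\lesssim k^{2\beta}\left(\frac{\log^2k}{k\tau^2}+\frac{k}{(\varepsilon_2^2n)^2}\right).$$
By (4) and $\varepsilon_1+\tau^2\le2\tau$, we have $k\tau^2\ge k^{2\eta}/4$. Since $n\log k\ge N\ge k(\rho+\rho^2)$, we also have $\varepsilon_2^2n\ge k^{1/2+\eta}/\log k$. The ratio is thus $O(k^{2\beta-2\eta}\log^2k)=o(1)$, and Chebyshev's inequality finishes the proof. ∎

### 6.3 Lower Bounds

Let $C_1$ be a large absolute integer, and put $\theta_0=1/(2C_1^2)$. Call a pair $(\theta,\omega)$ *hard* if there are two priors on $(p_1,\dots,p_T)$ such that:

- the two laws of the data are within total variation distance $0.1$;
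- under the first prior, $\operatorname{dist}(\bar p)\le C_1\theta^2\omega$ with probability at least $0.9$;
- under the second prior, $\operatorname{dist}(\bar p)\ge\theta\omega/C_1$ with probability at least $0.9$.

No tester can separate these two thresholds, since it would answer "close" with probability at least $0.6$ under the first prior and at most $0.4$ under the second.

**Theorem 3.** *There is an absolute $\varepsilon_0>0$ such that the following hold for all $c\ge1$.*

*(a) Histogram learning with $\varepsilon\le\varepsilon_0$ requires $n\gtrsim n_{\rm hist}$.*

*(b) Let $0<32\varepsilon_1\le\varepsilon_2\le\varepsilon_0$. Tolerant testing requires $n\gtrsim k(\rho+\rho^2)/\log k$. If $\rho\le c$, it also requires $n\gtrsim k(\rho+\rho^2)/c$.*

*Proof.* (a) A learner estimates $\operatorname{dist}(\bar p)$ to within $\varepsilon$. The thresholds of a hard pair $(\theta_0,\omega)$ differ by $\theta_0\omega/(2C_1)$. So if a learner exists, every such pair has $\omega\le4C_1\varepsilon/\theta_0$.

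Apply Lemma 5 with $\omega=8C_1\varepsilon/\theta_0\le1$. It gives $n\gtrsim k/(\varepsilon^2\log k)$, and also $n\gtrsim k/(c\varepsilon^2)$ when $T\le k/8$. When $T>k/8$, Lemma 6 gives $(k/T)^{c/(c+1)}\lesssim c\varepsilon$. Since $c^{1/c}\le2$, this yields $n\gtrsim k/\varepsilon^{1+1/c}$.

(b) Take $\theta=\varepsilon_1/(C_1^2\varepsilon_2)\le\theta_0$ and $\omega=C_1^3/\rho$. The thresholds are then exactly $\varepsilon_1$ and $\varepsilon_2$. Moreover, $\theta\omega=C_1\varepsilon_2\le1$ and $\min\{\omega,\omega^2\}\lesssim1/(\rho+\rho^2)$. Lemma 5 gives the first bound, and the second when $T\le k/8$. If $T>k/8$ and $\rho\le c$, then $n>ck/8\ge k(\rho+\rho^2)/(16c)$ directly. ∎

### 6.4 Technical Lemmas

**Lemma 1.** *For real admissible $P_1,\dots,P_k$ and any constants $a_i$,*
$$\operatorname{Var}\Big(\sum_i\widehat P_i^{(i)}\Big)\le\sum_i\|P_i-a_i\|_{3,\lambda_i}^2.$$
*Also, $\|PQ\|_{3,\lambda}\le\|P\|_{6,\lambda}\|Q\|_{6,\lambda}$ for all polynomials $P,Q$.*

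*Proof.* Let $B^i_{tl}$ indicate that word $l$ of round $t$ equals $i$. Our replacement rule maps $(y_t-p_t(i))^j$ to the average of $\prod_l(B^i_{tl}-p_t(i))$ over all $j$-subsets of $[c]$, as expanding both expressions shows.

For $A\subseteq[T]\times[c]$, let $\alpha_t$ count the elements of $A$ in round $t$, and put $(c)_\alpha=\prod_t(c)_{\alpha_t}$. Taylor's formula gives
$$\sum_i\widehat P_i^{(i)}=\sum_A\sum_i\frac{\partial^\alpha P_i(\lambda_i)}{(c)_\alpha}\prod_{(t,l)\in A}\big(B^i_{tl}-p_t(i)\big).$$
The terms for different $A$ are orthogonal. Each is an orthogonal projection of the same expression with $B^i_{tl}$ in place of $B^i_{tl}-p_t(i)$. For $A\ne\emptyset$, the products $\prod_AB^i_{tl}$ indicate disjoint events as $i$ varies. So the term for $A$ has second moment at most
$$\sum_i\big(\partial^\alpha P_i(\lambda_i)\big)^2\lambda_i^\alpha\big/(c)_\alpha^2.$$
There are $(c)_\alpha/\alpha!$ sets $A$ with a given $\alpha$, and $(c)_j\ge(c/e)^j$. Summing over $\alpha\neq0$ proves the first claim.

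For the second, Leibniz's rule and Cauchy–Schwarz give
$$|\partial^\alpha(PQ)|^2\le2^{|\alpha|}\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}|\partial^{\alpha'}P|^2\,|\partial^{\alpha-\alpha'}Q|^2.$$
Multiply by $(3\lambda/c)^\alpha/\alpha!$ and sum. ∎

**Lemma 2.** *Let $\lambda\in[0,1]^T$, $S=\sum_t\lambda_t$, $x=\sqrt{S+m}$ and $R=12\sigma/x$. Let $E_d(u)=\sum_{j\le d}u^j/j!$. For complex $z$ with $|z|=R$, the polynomial $Q_z(y)=e^{-zS}\prod_tE_d(zy_t)$ satisfies $|Q_z(\lambda)|\le2$ and $\|Q_z\|_{6,\lambda}\le k^\beta$.*

*Proof.* Since $\lambda_t\le\min\{1,S\}$, we have $\lambda_t/x^2\le1/\mu$. Put $\vartheta_t=R\sqrt{\lambda_t}/d$. By (2), $\vartheta_t\le24\gamma\le e^{-5}$. Also, $R\lambda_t\le d\vartheta_t\le d$.

The identity $e^{-u}E_j(u)=1-\int_0^uv^je^{-v}\,dv/j!$ gives
$$|e^{-z\lambda_t}E_j(z\lambda_t)|\le1+e^d\,\frac{(R\lambda_t)^{j+1}}{(j+1)!}.\tag{6}$$
We have $\sum_t(\lambda_t/x)^{d+1}\le\sum_t(\lambda_t/x^2)^{(d+1)/2}\le\mu^{-(d-1)/2}$. Hence
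$$\log|Q_z(\lambda)|\le(12e^2\sigma/d)^{d+1}\mu^{-(d-1)/2}\le(24e^2\gamma)^{d+1}\le\tfrac12.$$

The norm factors as $\prod_tF_t$, where
$$F_t^2\le\sum_{j=0}^d\frac{(6d\vartheta_t^2)^j}{j!}\,|e^{-z\lambda_t}E_{d-j}(z\lambda_t)|^2.$$
By (6), the triangle inequality, and $(6d)^j/j!\le e^{6d}$,
$$F_t\le e^{3d\vartheta_t^2}+e^{4d}\vartheta_t^{d+1}\sum_{j=0}^d\frac{d^{\,d+1-j}}{(d+1-j)!}\le e^{3d\vartheta_t^2}+e^5\vartheta_t^2\le e^{152d\vartheta_t^2}.$$
Finally, $\sum_td\vartheta_t^2\le144\sigma^2/d\le288\gamma^2\log k$, and $152\cdot288\gamma^2\le\beta$. ∎

**Lemma 3.** *Let $\lambda\in[0,1]^T$ and $S=\sum_t\lambda_t$. Suppose that $|f(s)-f(S)|\le M(1+\delta(s,S))^4$ for all $s\ge-m$. Then*
$$|P_f(\lambda)-f(S)|\lesssim M,\qquad \|P_f-f(S)\|_{6,\lambda}\lesssim k^\beta M.$$

*Proof.* Let $x$ and $R$ be as in Lemma 2. The kernel satisfies $|K(\zeta)|\lesssim e^{|\operatorname{Im}\zeta|}(1+|\zeta|)^{-6}$. By analytic continuation, $\int K(\zeta-v)\,dv=1$ for all complex $\zeta$. For real $v$,
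$$1+\delta(v^2-m,S)\le(1+\sigma|\zeta-x|)(1+\sigma|\zeta-v|).$$
Integrating against the kernel gives $|h(\zeta)-f(S)|\lesssim Me^{2\sigma|\zeta-x|}$.

Take $\zeta=\sqrt{w+m}$ with $\operatorname{Re}\zeta\ge0$. Then $|\zeta-x|=|w-S|/|\zeta+x|\le|w-S|/x$. So $g_0=g-f(S)$ satisfies $|g_0(w)|\lesssim Me^{2\sigma|w-S|/x}$ on $\mathbb C$. Cauchy's estimate with radius $jx/(2\sigma)$ yields
$$|g_0^{(j)}(S)|\lesssim M(2e\sigma/x)^j\le M(R/2)^j.$$
Therefore $B(z)=\sum_jg_0^{(j)}(S)z^{-j}$ is $O(M)$ on the circle $|z|=R$. Comparing Taylor coefficients, $g_0(w)$ is the average of $B(z)e^{z(w-S)}$ over this circle.

The truncation (3) is linear, preserves constants, and maps $e^{z(w-S)}$ to $Q_z$. So $P_f-f(S)$ is the average of $B(z)Q_z$, and Lemma 2 gives both bounds. ∎

**Lemma 4.** *Let $L\ge1$ be an integer, $0<\theta\le1/8$, and $F=\{1/4\}\cup\{1,4,\dots,L^2\}$. Let $E$ be either $\{\theta^2\}$ or $\{-\theta,\theta\}$. There are probability measures $\pi_0$ on $\{0\}\cup F$ and $\pi_1$ on $E\cup F$ with equal moments up to order $L$, such that for $b=0,1$,*
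$$\sum_{y\in F}\pi_b(y)(1+y)e^{y/(2L)}\lesssim\theta^2.$$

*Proof.* For $y\in E\cup F$, let $\ell_y=\prod_{y'\ne y}y'/(y'-y)$, with $y'$ ranging over $E\cup F$. Lagrange interpolation gives $P(0)=\sum_y\ell_yP(y)$ whenever $\deg P\le L$. The weights on $E$ are positive.

For $y\in F$, the factors from $E$ contribute $O(\theta^2/y)$. For $y=j^2$, the node $1/4$ contributes $O(1/y)$, and the other squares contribute, in absolute value,
$$\frac{2(L!)^2}{(L-j)!\,(L+j)!}=2\prod_{l=1}^j\Big(1-\frac j{L+l}\Big)\le2e^{-y/(2L)}.$$
For $y=1/4$, the squares contribute at most $\pi/2$. Thus $|\ell_y|\lesssim\theta^2y^{-2}e^{-y/(2L)}$ on $F$.

Move the negative weights to the side of $P(0)$. The two sides are now positive measures with the same mass, which is at least one. Normalizing them gives $\pi_0$ and $\pi_1$. ∎

In the next two proofs, the constants in the bounds on $\operatorname{dist}(\bar p)$ do not depend on $\theta$. We choose $C_1$ larger than all of them, and large enough that $\theta_0$ is as small as the proofs require.

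**Lemma 5.** *Let $\theta\le\theta_0$ and $\theta\omega\le1$. The pair $(\theta,\omega)$ is hard in each of the following cases:*

*(i) $T\le k/8$ and $\min\{\omega,\omega^2\}\le k/(16cn)$;*

*(ii) $\min\{\omega,\omega^2\}\le k/(Cn\log k)$.*

*Proof.* (i) Let $s=\lfloor1/(4m)\rfloor$, so that $1/8\le sm\le1/4$. Give each round $s$ private pairs of words. Its base distribution puts mass $m$ on each of its private words, and spreads the rest uniformly over the words that no round owns. The base distributions average to the uniform distribution.

For each pair, draw $y\sim\pi_b$ from Lemma 4 with $L=c$.

- If $\omega\le1$, use $E=\{\theta^2\}$. Draw $x=\pm\sqrt y$ with a fair sign, and change the two masses to $m(1+\omega x)^2$ and $m(1-\omega x)^2$.
- If $\omega>1$, use $E=\{-\theta,\theta\}$, and change them to $m(1+\omega y)$ and $m$.

All masses remain nonnegative. With $\Delta=m\min\{\omega,\omega^2\}\le1/(16c^2)$, the total mass of the pair changes by $2\Delta y$ or $\Delta y$.

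Let $\xi$ be the whole perturbation of a round, and let $Z$ be its new total mass. Then $Z\ge3/4$, even if one pair is left unperturbed, and $|Z-1|\le\|\xi\|_1$. Let $p_t$ be the perturbed vector divided by $Z$. We *reweight* the law of $\xi$ by $Z^c/\mathbb EZ^c$, and use the resulting prior independently in all rounds.

The reweighting cancels the normalization. The probability of any document is now the expectation of a polynomial of degree at most $c$ in $\xi$, divided by $\mathbb EZ^c$. After averaging over signs, both expectations involve only moments of order at most $c$ of each $y$. So the data have the same law for $b=0$ and $b=1$.

Given the other pairs, the reweighting multiplies $\pi_b(y)$ by a factor proportional to $(Z/Z')^c$, where $Z'$ is the total mass with this pair unperturbed. This quantity is always at least $1/2$, and on $F$ it is at most $e^{8c\Delta y/3}\le e^{y/(2c)}$. Under both priors, therefore,
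$$\mathbb E\big[(1+y)\mathbf 1\{y\in F\}\big]\lesssim\theta^2.\tag{7}$$

Under the first prior, a pair is unchanged unless $y\in F$, and then it moves by at most $4m\omega(1+y)$. Each $p_t$ is within $2\|\xi\|_1/Z$ of its base. So $\mathbb E\operatorname{dist}(\bar p)\lesssim\theta^2\omega$, and Markov's inequality applies.

Under the second prior, a pair with $y\in E$ moves by at least $m\theta\omega$. By (7) and Markov's inequality, with probability $0.9$ at least three quarters of all pairs are of this kind. Then at least half of the rounds have $\|\xi\|_1\ge\theta\omega/16$. On the private words of such a round,
$$\sum_i|p_t(i)-m|\ge\frac{\|\xi\|_1-2sm|Z-1|}{Z}\ge\frac{\|\xi\|_1}{2(1+\|\xi\|_1)}\gtrsim\theta\omega.$$
No other round uses these words, so $\operatorname{dist}(\bar p)\gtrsim\theta\omega$.

(ii) Construct one distribution $p$ as above, with $1/k$ in place of $m$, with $L=\lceil3\log k\rceil$, and without reweighting. Set every $p_t=p$. Inequality (7) and both distance bounds still hold.

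Let $\Lambda=10n$ and draw $\operatorname{Poi}(\Lambda Z)$ words from $p$. This supplies the $n$ required words except with probability $0.02$. The counts are independent Poisson variables, whose means are $\Lambda$ times the unnormalized masses.

Put $\kappa=1/(32e^2)$ and $\Lambda_0=\Lambda/k+\kappa L$. The hypothesis gives $\Lambda\Delta\le\kappa/L$. As $|y|\le L^2$, the means of a pair are $\Lambda_0+a_1$ and $\Lambda_0+a_2$ with $|a_j|\le4\sqrt{\kappa L\Lambda_0}$.

Let $\nu$ be the difference of the two laws of $a=(a_1,a_2)$. Relative to $\operatorname{Poi}(\Lambda_0)^{\otimes2}$, the squared $L^2$ distance between the two mixture densities is
$$\iint e^{\langle a,a'\rangle/\Lambda_0}\,d\nu(a)\,d\nu(a')\le4\sum_{j>L}\frac{(32\kappa L)^j}{j!}\le4e^{-L},$$
because the moments up to order $L$ agree. Each pair thus contributes at most $k^{-3/2}$ in total variation. The data laws are within $0.04+k^{-1/2}\le0.1$. ∎

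**Lemma 6.** *If $T\ge k/8$, then $(\theta_0,\omega)$ is hard for some $\omega\gtrsim\frac1c(k/T)^{c/(c+1)}$.*

*Proof.* Write $\theta=\theta_0$ and $q=c+1$. Give each of $\lfloor k/17\rfloor$ words its own block of at most $17m$ rounds. A round in the block puts some mass, its *level*, on that word. All remaining mass, in every round, is uniform over the words without a block. Then $\operatorname{dist}(\bar p)$ lies between $\frac1T\sum|S_i-m|$ and twice this quantity, where the sum is over words with a block.

We construct two priors on the levels of one block that induce the same law of its data. Under both, $S=m+wx$ for a random $x$ and a fixed $w\gtrsim m^{1/q}/c$, and
$$\mathbb E_0|x|\lesssim\theta^2,\qquad \mathbb P_1(|x|\ne\theta)\lesssim\theta^2.\tag{8}$$
With independent blocks, Markov's inequality then proves the lemma for $\omega=w/m$.

Take $y\sim\pi_b$ from Lemma 4 with $L=c$ and $E=\{\theta^2\}$, and let $x=\pm\sqrt y$ with a fair sign. These two laws satisfy (8), are supported on $[-c,c]$, and have equal moments up to order $c$. Let $C_2$ be a large constant, chosen after $\theta_0$.

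*Case $m<C_2^q$.* Put $w=1/(8c)$. Use one round of level $1/8+wx$, and $\lceil m\rceil$ fixed rounds whose levels sum to $m-1/8$. The likelihood has degree at most $c$ in $x$, so the data laws agree.

*Case $m\ge C_2^q$.* Put
$$a=\lfloor m^{1/q}/C_2\rfloor,\quad w=\frac{a}{\theta q},\quad W=\frac{ac}{\theta},\quad u_0=\lfloor m\rfloor,\quad I=\Big\lfloor\frac{u_0}{2q^2}\Big\rfloor.$$
For large $C_2$, we have $W\le u_0/2$ and $I\ge m/(8q^2)\ge1$.

Since $1/\theta$ is even, $ax/\theta$ is an integer in $[-W,W]$. Let $\nu_b(z)$ be its generating function under the law indexed by $b$. Equality of moments gives
$$\nu_1(z)-\nu_0(z)=(z-1)^q\varphi(z),$$
where $\varphi$ has exponents in $[-W,W-q]$. Write $\|\cdot\|$ for the sum of absolute coefficients. Expanding $(z-1)^{-q}$ as a power series shows that
$$\|\varphi\|\le2\binom{2W}{q}\le2(2ea/\theta)^q.$$

Use $2u_0+1$ rounds with levels in $\{0,1/q,\dots,1\}$, arranged in uniformly random order. If $n_j$ rounds have level $j/q$, encode the configuration by the monomial
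$$z^u\prod_{j=2}^qz_j^{n_j},\qquad u=\sum_jjn_j-u_0.$$
Every monomial with $|u|\le W$ and $0\le n_2,\dots,n_q\le I$ is feasible, even with only $2u_0$ rounds. Indeed, $n_1\ge u_0/2-q^2I\ge0$, and at most $u_0+u\le2u_0$ levels are nonzero. Add $\lceil m\rceil$ fixed rounds whose levels sum to $m-u_0/q$. Then $S=m+u/q=m+wx$ with $x=\theta u/a$.

Adding a round of level $j/q$ multiplies the monomial by $z^jz_j$, where $z_0=z_1=1$. Define
$$U=\prod_{j=2}^q\frac{1+z_j+\dots+z_j^{I-1}}{I},\qquad \Xi=\varphi(z)\,U\sum_{j=0}^q(-1)^{q-j}\binom qjz^jz_j.$$
View $\Xi$ as a signed measure on configurations. For each monomial of $\varphi U$, the probability of any outcome is a polynomial of degree at most $c$ in the level of the added round. The sum over $j$ takes its $q$-th difference, which is zero. So $\Xi$ annihilates the likelihood of every outcome, and in particular has total mass zero.

Write $\Xi=(\nu_1-\nu_0)U+\mathcal E$. Since $\|(z_j-1)U\|\le2/I$,
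$$\|\mathcal E\|\le\frac{2^{q+1}\|\varphi\|}{I}\le32q^2\Big(\frac{4e}{\theta C_2}\Big)^q\le\frac{\theta^2}{c}$$
for large $C_2$, uniformly in $c$.

Let $\mathcal E_\pm$ be the positive and negative parts of $\mathcal E$. The measures $\nu_1U+\mathcal E_+$ and $\nu_0U+\mathcal E_-$ are nonnegative, have equal mass at least one, and differ by $\Xi$. After normalization they are priors with identical data laws. They still satisfy (8), because $\mathcal E$ is supported on $|x|\le c$ and $\|\mathcal E\|\le\theta^2/c$. ∎

## 7 Conclusions

Products of per-document moments learn the histogram of an arbitrarily drifting stream at the optimal rate, for every document length. The additive cost of drift is $\Theta(\min\{k/(c\varepsilon^2),\,k/\varepsilon^{1+1/c}\})$.

Our characterization of tolerant testing is not complete. It leaves open documents with $c\le3$, the window $c<\rho<(\log^2k)/c$, and tolerances that violate (4). Our results also concern sample complexity only, and we have not analyzed the running time or numerical precision of the algorithm.

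## References

1. Boas, R.P.: *Entire Functions*. Academic Press (1954)
2. Cai, T.T., Low, M.G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. (2011)
3. Canonne, C.L., Jain, A., Kamath, G., Li, J.: The price of tolerance in distribution testing. COLT (2022)
4. Chan, S.O., Diakonikolas, I., Valiant, G., Valiant, P.: Optimal algorithms for testing closeness of discrete distributions. SODA (2014)
5. De Palma, G., Fanizza, M., Mowry, C., O'Donnell, R.: Non-iid hypothesis testing: from classical to quantum. arXiv:2510.06147 (2025)
6. DeVore, R.A., Lorentz, G.G.: *Constructive Approximation*. Springer (1993). Background on Jackson kernels.
7. Garg, S., Pabbaraju, C., Shiragur, K., Valiant, G.: Testing with non-identically distributed samples. arXiv:2311.11194 (2023)
8. Goldreich, O.: The uniform distribution is complete with respect to testing identity to a fixed distribution. ECCC (2016)
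9. Han, Y., Jiao, J., Weissman, T.: Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. COLT (2018)
10. Hoeffding, W.: A class of statistics with asymptotically normal distribution. Ann. Math. Statist. (1948)
11. Jiao, J., Han, Y., Weissman, T.: Minimax estimation of the $L_1$ distance. IEEE Trans. Inf. Theory (2018)
12. Špalek, R.: A dual polynomial for OR. arXiv:0803.4516 (2008)
13. Tian, K., Kong, W., Valiant, G.: Learning populations of parameters. NeurIPS (2017)
14. Valiant, G., Valiant, P.: Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC (2011)
15. Wu, Y., Yang, P.: Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory (2016)
16. Wu, Y., Yang, P.: Polynomial methods in statistical inference: theory and practice. Found. Trends Commun. Inf. Theory (2020)
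17. Yu, T., Kveton, B., Wen, Z., Bui, H., Mengshoel, O.J.: SpectralLeader: online spectral learning for single topic models. arXiv:1709.07172 (2017)
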